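# Limits of Q-Function Oracles in Restless Bandits with Global Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Restless multi-armed bandits with global rewards (RMAB-G) allow the reward to depend jointly on all arms. Raman, Shi, and Fang state that, for monotone two-state arms and suitably submodular rewards, an oracle for the optimal Q-function yields a $(1-1/e)$-approximate action in polynomial time. We show that this statement is false and determine what is achievable under the same assumptions. For each fixed discount factor $\gamma\in(0,1)$, the best worst-case ratio for selecting one action with polynomially many queries is exactly $\min\{\gamma,(1-1/e)(1-\gamma)\}$. For a whole policy with budget $K$, $N\ge K^8$ arms, and $N^\ell$ queries per round, where $4\le \ell\le K$, the best ratio is $\Theta(\ell/K)$. The algorithms that attain these ratios never consult the Q-function. When the reward is given as an explicit circuit, achieving a ratio of $K^{-1+\varepsilon}$ in polynomial time would imply $\mathrm{NP}=\mathrm{RP}$, even with the oracle.

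## 1 Introduction

In a restless bandit, a planner pulls at most $K$ of $N$ evolving arms in each round [2]. Raman, Shi, and Fang [1] introduced RMAB-G to capture objectives that do not split across arms, such as the chance that some volunteer completes a food rescue trip. They give a $1/K$ guarantee for an index policy under additional assumptions, and they show that beating $1-1/e$ is hard. Their adaptive policies come without guarantees.

To close this gap, they turn to the optimal Q-function $Q^*$. They consider two-state instances with certain monotonicity and submodularity properties, which we call *regular*. For these, [1, Theorem 3] states that oracle access to $Q^*$ gives a $(1-1/e)$-approximate action in $O(N^2)$ time. This suggests that $1-1/e$ is the right target, and that learning $Q^*$ is the main obstacle to reaching it.

We show that an exact $Q^*$ does not remove the obstacle. We construct regular instances in which both the reward and $Q^*$ are uninformative until a query already overlaps a hidden set of arms. For fixed $\gamma$, the order $1/K$ then turns out to be the limit for every efficient policy, whether it uses indices, tree search, or reinforcement learning.

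All of our results concern regular instances with a fixed $\gamma\in(0,1)$, and the hardness results use many more arms than the budget. We contribute the following: (1) We disprove [1, Theorem 3] and find the constant that replaces $1-1/e$, namely $\min\{\gamma,(1-1/e)(1-\gamma)\}$; (2) We prove that the best policy making $N^\ell$ queries per round earns a $\Theta(\ell/K)$ fraction of the optimum, for $4\le\ell\le K$ and $N\ge K^8$; and (3) Assuming $\mathrm{NP}\ne\mathrm{RP}$, we extend the one-action threshold to explicitly given rewards, and we strengthen the hardness for policies from $1-1/e$ to $K^{-1+\varepsilon}$.

## 2 Background and Notation

Each arm $i\in[N]$ has states $\{0,1\}$ and actions $\{0,1\}$. We identify binary vectors with sets, so $s\subseteq[N]$ is the set of arms in state 1 and $a\subseteq[N]$ is the set of pulled arms. An action is *feasible* if $|a|\le K$. Arms move independently, and arm $i$ enters state 1 with probability $P_i(s_i,a_i,1)$.

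The reward is $R(s,a)=R_{\rm glob}(s,a)+\sum_iR_i(s_i,a_i)$. Our instances all take $R_i=0$. The optimal discounted value satisfies
$$V^*(s)=\max_{|a|\le K}Q^*(s,a),\qquad Q^*(s,a)=R(s,a)+\gamma\,\mathbb E[V^*(s')\mid s,a].$$
We write $\mathrm{OPT}$ for the optimal value at the initial state and $\mathrm{ALG}$ for a policy's expected discounted reward.

Let $\alpha=1-1/e$ and $x_+=\max\{x,0\}$. A set function is *good* if it is nonnegative, monotone, and submodular. Let $g(s)=\max_{|a|\le K}R(s,a)$. The action $\mathrm{greedy}(s)$ is built by adding, $K$ times, an arm of largest marginal value for $R(s,\cdot)$. This takes at most $NK$ evaluations of $R$. If $R(s,\cdot)$ is good, then $R(s,\mathrm{greedy}(s))\ge\alpha g(s)$ [3].

## 3 Selecting an Action with a Q-Function Oracle

We begin with the hypotheses of [1, Theorem 3], with nonnegativity made explicit.

**Definition 1. Regular instance** - A two-state instance is *regular* if:

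- (A1) each $P_i(s_i,a_i,1)$ is nondecreasing in $s_i$ and in $a_i$;
- (A2) $R(\cdot,a)$ is good for every $a$, and $R(s,\cdot)$ is good for every $s$;
- (A3) $g$ is submodular.

Condition (A2) asks for submodularity in each argument separately. This is what the proofs in [1] use. It is also the reading that covers their examples, since even $s_ia_i$ is not jointly submodular.

**Definition 2. Query model** - An algorithm knows $N$, $K$, $\gamma$, and the transitions, and it observes the current state. A *query* is any pair of sets $(s,a)$. It returns the exact value $R(s,a)$ and, if $a$ is feasible, the exact value $Q^*(s,a)$. Algorithms may be adaptive and randomized, with unlimited computation. Policies may remember their entire history.

The argument in [1] rests on the claim that $V^*$ is submodular [1, Lemma 10]. Its induction uses the same action in all four states of the submodularity inequality, whereas the optimal action can vary. The claim already fails for a linear reward.

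**Example 3.1.** Let $N=3$, $K=1$, and $R(s,a)=\sum_{i\in s\cap a}v_i$, with $v_1=1/(1-\gamma)$ and $v_2=v_3=1$. Let $s_1'=0$, $s_2'=s_2$, and $s_3'=s_3a_3$. This instance is regular, and
$$V^*(\{3\})=V^*(\{1,3\})=V^*(\{2,3\})=\frac1{1-\gamma},\qquad V^*(\{1,2,3\})=\frac{1+\gamma}{1-\gamma}.$$
Pulling arm 1 forfeits arm 3, so it pays off only when arm 2 is available as a replacement. Thus $V^*$ is not submodular.

The example leaves open whether a different algorithm attains $1-1/e$. We settle this with matching bounds. Define
$$\rho(\gamma)=\min\{\gamma,\ (1-1/e)(1-\gamma)\}.$$

**Theorem 1.** In every regular instance and every state $s$,
$$Q^*(s,\mathrm{greedy}(s))\ge\rho(\gamma)V^*(s).$$

**Theorem 2.** Fix $\gamma\in(0,1)$ and $\varepsilon>0$. Let $K$ be sufficiently large and $N\ge20K^3$. For every algorithm making at most $2^{K^{1/4}/2}$ queries, there are a regular instance with deterministic transitions and a state $s$ with $V^*(s)>0$ at which its feasible output $\hat a$ satisfies
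$$\mathbb E[Q^*(s,\hat a)]\le(\rho(\gamma)+\varepsilon)V^*(s).$$

We have $\rho(\gamma)\le(e-1)/(2e-1)<0.39$, so the $1-1/e$ guarantee fails for every $\gamma\in(0,1)$. At $\gamma=0.9$, the value used in the experiments of [1], the correct worst-case constant is about $0.063$. The algorithm in Theorem 1 ignores the future entirely, so the oracle adds nothing to the worst-case ratio. Theorem 1 follows from a coupling (Appendix A), and Theorem 2 from the instances of Section 5 (Appendix C).

## 4 Approximation Bounds for Policies

### 4.1 Limitations of Query-Efficient Policies

The quantity $Q^*(s,\hat a)$ credits the planner with optimal play after the first round. A policy must find all of its later actions too, and this costs much more.

**Theorem 3.** Let $\gamma\in(0,1)$, let $L$ be an integer with $1\le L\le\gamma K/10$, and let $N\ge10K^3$. Put $\delta=(10K^3/N)^{L+1}$. For every policy making at most $q\ge1$ queries per round, there is a regular instance with initial state $\emptyset$ on which
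$$\frac{\mathrm{ALG}}{\mathrm{OPT}}\le\frac8\gamma\left(\frac LK+\frac{q\delta}{1-\gamma}\right).$$
Every arm of this instance has the transition $s_i'=a_i$.

Theorem 3 applies to every polynomial-query implementation of the index, iterative, and tree-search policies of [1]. It also applies to their DQN Greedy baseline when the network equals $Q^*$ exactly.

### 4.2 A Matching Policy

For $J\subseteq[N]$, let $A(s,J)$ be the random subset of $J$ that contains each $i\in J$ independently with probability $P_i(s_i,1,1)$. Let $\hat g(s)=R(s,\mathrm{greedy}(s))$.

**Definition 3. Prepare-or-Collect** - Fix an integer $1\le L\le K$. In state $s$, toss a fair coin. On heads, play $\mathrm{greedy}(s)$. On tails, play a set $J$ with $|J|\le L$ that maximizes $\mathbb E[\hat g(A(s,J))]$.

**Theorem 4.** On every regular instance with $N\ge2$, and from every initial state, Prepare-or-Collect satisfies
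$$\mathrm{ALG}\ge\frac{(1-\gamma)L}{28K}\,\mathrm{OPT}.$$
Each round uses at most $N^{L+3}$ evaluations of $R$, no evaluations of $Q^*$, and $N^{O(L)}$ arithmetic operations.

**Corollary 4.1.** Fix $\gamma\in(0,1)$. For integers $4\le\ell\le K$ and $N\ge K^8$, the best worst-case ratio on regular instances with $N^\ell$ queries per round is $\Theta(\ell/K)$. The constants depend only on $\gamma$. The statement holds both with and without access to $Q^*$.

In this regime, a constant-factor guarantee requires $N^{\Omega(K)}$ queries per round. Up to the constant in the exponent, this is the cost of trying every action.

### 4.3 Explicit Rewards

An algorithm might try to avoid the query bounds by inspecting the description of $R$. The next result limits this approach as well.

**Theorem 5.** Fix a rational $\gamma\in(0,1)$ and $\varepsilon>0$. Suppose that regular instances are given by their transitions and a Boolean circuit for $R$, together with an oracle for $Q^*$ on feasible actions. Unless $\mathrm{NP}=\mathrm{RP}$, neither of the following exists, even if its guarantee is required only for large $K$:

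- (a) a randomized polynomial-time algorithm that, given any state $s$, returns a feasible $\hat a$ with $\mathbb E[Q^*(s,\hat a)]\ge(\rho(\gamma)+\varepsilon)V^*(s)$;
- (b) a randomized policy that uses polynomial time per round and achieves $\mathrm{ALG}\ge K^{-1+\varepsilon}\,\mathrm{OPT}$.

We prove Theorem 4 in Appendix A, Theorem 3 and Corollary 4.1 in Appendix C, and Theorem 5 in Appendix D.

## 5 Constructing Hard Instances

The constructions must meet two competing demands. The function $g$ must be exactly submodular, so an oracle for $g$ would lead a greedy search to valuable states. Yet $V^*$, which is also defined by maximizing over actions, must give no such guidance.

Fix an integer $1\le L\le\gamma K/10$ and set
$$m=K-L,\qquad\beta=1-1/m,\qquad c=4LK.$$
For sets $X,Y\subseteq[N]$ and $H\subseteq Y$ with $|H|=K$, define
$$\begin{aligned}
\Psi(x,y)&=(x-L)(y-L)-(L-x)_+(L-y)_+,\\
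f_H(a)&=1-\beta^{|a|-u}(1-u/m),\quad\text{where }u=(|a\cap H|-L)_+,\\
\Phi_{X,Y,H}(s,a)&=L|s|+L|a|+\Psi(|s\cap X|,|a\cap Y|)+cf_H(a).
\end{aligned}$$
The function $\Psi$ is concave in each variable and vanishes on $[0,L]^2$, while $\Psi(K,K)=m^2$. The function $f_H$ is a version of the hard function of Nemhauser and Wolsey [4]. It makes $H$ the best immediate action in every state, which gives (A3).

Let $B$ be a public set of $K$ arms. Let $C,D,E$ be disjoint hidden sets of $K$ arms outside $B$, and let $Z=C\cup D\cup E$.

**Definition 4. Decoy instance** - Every arm has $s_i'=a_i$, and
$$R(s,a)=\min\{2K^2,\ \Phi_{C\cup D,\,C\cup E,\,E}(s,a)\}.$$

Pulling $C$ repeatedly earns order $K^2$ per round. The decoy $D$ is as valuable a state as $C$, but the reward for moving to $D$ does not detect small overlaps with $Z$. From any state of size at most $K$ with small overlap, moving to $D$ is optimal, so $V^*$ reveals nothing there. The set $E$ attains $g$, but an optimal policy never needs to pull it.

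**Definition 5. Commitment instance** - Assume also that $L\le K^{1/4}$. Arms in $B$ have $s_i'=a_i$, and all other arms have $s_i'=s_ia_i$. Let $\sigma=\lceil\sqrt K\rceil$, $T=\sigma K$, and $\mu=10\sigma/\gamma$. With $\omega(s)=\min\{1,|s|/T\}$, define
$$\begin{aligned}
F(a)&=LT+L|a|+(m^2+c)f_C(a),\\
G(s,a)&=\omega(s)F(a)+(1-\omega(s))\Phi_{C,C,C}(s,a),\\
R(s,a)&=\mu|s\cap B|+\min\{2K^2,G(s,a)\}.
\end{aligned}$$

Starting from state $[N]$, a planner who does not pull $C$ immediately loses it forever. An uninformed action collects about a $1-1/e$ fraction of the first reward and almost nothing afterwards.

Call a set $S$ *revealing* if $|S|<3K^2$ and $|S\cap Z|>L$.

**Lemma 6.** Both instances are regular.

**Lemma 7.** For each construction there are functions $R_0$ and $Q_0$, independent of $(C,D,E)$, with the following property. If neither $s$ nor $a$ is revealing, then $R(s,a)=R_0(s,a)$ and, for feasible $a$, $Q^*(s,a)=Q_0(s,a)$. For rational $\gamma$, both functions are computable in polynomial time.

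**Lemma 8.** Let $a$ be feasible and not revealing.

- (a) In the decoy instance, $R(s,a)\le6LK$ for every non-revealing $s$ with $|s|\le K$. Moreover,
$$V^*(\emptyset)\ge\frac{0.81\gamma K^2}{1-\gamma},\qquad Q^*(\emptyset,a)\le\Big(\gamma+\frac{8L}{\gamma K}\Big)V^*(\emptyset).$$
- (b) In the commitment instance,
$$Q^*([N],a)\le\big(\alpha(1-\gamma)+O_\gamma(K^{-1/4})\big)V^*([N]).$$

The two instances account for the two terms in $\rho(\gamma)$. We prove these lemmas in Appendix B by solving the relevant Bellman equations exactly.

## 6 Related Works

**Restless Bandits and Submodular MDPs** The closest work is [1], whose model and hypotheses we adopt. General restless bandits are PSPACE-hard [5], but that result does not address regular instances or access to $Q^*$. Zhang, Sun, and Wang [6] derive submodularity of $Q$ for networked bandits under the assumption that $V$ is submodular. Chen et al. [7] obtain a $1/2$-approximation for independent agents whose reward is submodular in their state-action pairs. Rohwedder and Zenklusen [8] study rewards that are submodular over a trajectory. These last two reward classes differ from (A2).

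**Submodular Lower Bounds** Hiding a random set from value queries is a standard technique [4, 9], and trade-offs between the query exponent and the ratio go back to [4]. Horel and Singer [10] show that inexact access to a submodular function can destroy approximability, which motivated our treatment of $g$. Dobzinski and Vondrák [11] introduced the use of codes to turn submodular query bounds into computational hardness. We follow their approach, using Parvaresh–Vardy codes [12] and the interpolation argument of Guruswami, Umans, and Vadhan [13]. Our addition is a family of rewards that keeps $Q^*$ uninformative while satisfying (A2) and (A3) exactly.

**Other Sources of Hardness** With $s'=a$, a reward that counts graph edges between $s$ and $a$ encodes a densest-subgraph problem. Densest $K$-subgraph is hard to approximate within $o(K)$ under a strong planted clique hypothesis [14]. That reduction does not by itself ensure (A3) or handle the oracle. Known lower bounds for linearly realizable $Q^*$ [15, 16] give the planner features of $Q^*$, whereas we give it the exact values.

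## 7 Limitations and Conclusion

**Limitations** - Our hard rewards couple the state of one arm with the pull of another, and they need $N$ to be much larger than $K$. The four global rewards tested in [1] depend only on $s\cap a$. Our hardness theorems do not apply to that subclass, and they do not contradict those experiments. The constants in Corollary 4.1 do not match in their dependence on $\gamma$.

**Conclusion** - Under the assumptions of [1, Theorem 3], an exact Q-function does not improve the worst-case ratio for selecting an action. For fixed $\gamma$ and sufficiently many arms, it also leaves polynomial-query policies at order $1/K$. A constant-factor theory for RMAB-G therefore needs further assumptions, such as restrictions on how states and actions interact in the reward.

## Appendix A. Proofs of Algorithmic Guarantees

Draw independent uniform variables $U_{i,t}\in(0,1)$. Put arm $i$ in state 1 at time $t+1$ exactly when $U_{i,t}\le P_i(s_i^{(t)},a_i^{(t)},1)$. By (A1), this coupling is monotone in the initial state and in the actions. Letting a policy observe past $U_{i,t}$ does not change $V^*$, because they are independent of future draws.

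By (A2), each $R(\cdot,a)$ is monotone and subadditive. Hence so is $g$.

**Proof of Theorem 1.** Run an optimal policy from $s$, obtaining states $s^{(t)}$ and actions $a^{(t)}$. Apply the same actions and draws to a process $z^{(t)}$ started at $\emptyset$. Arms outside $s$ agree in the two processes forever, so $s^{(t)}\subseteq s\cup z^{(t)}$. Therefore
$$R(s^{(t)},a^{(t)})\le g(s)+R(z^{(t)},a^{(t)}).$$
Taking discounted expectations gives
$$V^*(s)\le\frac{g(s)}{1-\gamma}+V^*(\emptyset).$$
Copying the actions of an optimal policy for $\emptyset$ shows that $V^*(s')\ge V^*(\emptyset)$ for every $s'$. Thus
$$Q^*(s,\mathrm{greedy}(s))\ge\alpha(1-\gamma)\frac{g(s)}{1-\gamma}+\gamma V^*(\emptyset)\ge\rho(\gamma)V^*(s).\qquad\blacksquare$$

**Proof of Theorem 4.** Now let $z^{(t)}$ be the coupled process that starts at the given initial state and never pulls an arm. Put $h(s,J)=\mathbb E[g(A(s,J))]$, which is monotone in $s$ by (A1). Define
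$$b_t=\mathbb E\Big[\max_{|J|\le L}h(z^{(t)},J)\Big],\qquad\mathcal G=\sum_t\gamma^t\,\mathbb E[g(z^{(t)})],\qquad\mathcal B=\sum_t\gamma^{t+1}b_t.$$

*Bounding ALG.* Let $s^{(t)}\supseteq z^{(t)}$ be the states of our policy. Counting only rounds with heads gives
$$\mathrm{ALG}\ge\frac\alpha2\sum_t\gamma^t\,\mathbb E[g(s^{(t)})].$$
On tails, the chosen $J$ satisfies $h(s^{(t)},J)\ge\alpha\max_{|J'|\le L}h(s^{(t)},J')$, because $\alpha g\le\hat g\le g$. The set $s^{(t+1)}\cap J$ is distributed as $A(s^{(t)},J)$. Hence $\mathbb E[g(s^{(t+1)})]\ge\alpha b_t/2$. It follows that
$$\mathrm{ALG}\ge\frac\alpha2\mathcal G,\qquad\mathrm{ALG}\ge\frac{\alpha^2}4\mathcal B.$$

*Bounding OPT.* Let $\bar s^{(t)}\supseteq z^{(t)}$ and $\bar a^{(t)}$ be the states and actions of an optimal policy. Define
$$A_t=\{i\in\bar a^{(t)}:U_{i,t}\le P_i(z_i^{(t)},1,1)\}.$$
Consider $i\in\bar s^{(t+1)}\setminus z^{(t+1)}$. Either $i\in\bar s^{(t)}\setminus z^{(t)}$, or the two processes agreed on $i$ at time $t$. In the second case $i$ was pulled and lies in $A_t$. By induction,
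$$\bar s^{(t)}\subseteq z^{(t)}\cup\bigcup_{\tau<t}A_\tau.$$

Given the past, $A_\tau$ is distributed as $A(z^{(\tau)},\bar a^{(\tau)})$. Split $\bar a^{(\tau)}$ into $\lceil K/L\rceil$ sets of size at most $L$. Subadditivity gives $\mathbb E[g(A_\tau)]\le\lceil K/L\rceil b_\tau$. Using subadditivity again,
$$\mathrm{OPT}\le\mathcal G+\frac{\lceil K/L\rceil}{1-\gamma}\mathcal B\le\Big(\frac2\alpha+\frac4{\alpha^2}\Big)\frac{\lceil K/L\rceil}{1-\gamma}\mathrm{ALG}\le\frac{28K}{(1-\gamma)L}\mathrm{ALG}.$$

A round runs greedy on at most $N^L+1$ states, which takes at most $(N^L+1)NK\le N^{L+3}$ evaluations. Each expectation in Definition 3 is a sum of at most $2^L$ terms. $\blacksquare$

## Appendix B. Proofs for the Hard Instances

The condition $1\le L\le\gamma K/10$ gives $K\ge10$, $m\ge0.9K$, and $m-1\ge0.8K$. Therefore
$$\beta^K\ge e^{-K/(m-1)}\ge\tfrac14,\qquad c\le\gamma m^2.\tag{1}$$
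Write $f_0=1-\beta^K$.

We use the standard facts that a concave function of $|S\cap X|$ is submodular, and that the minimum of a monotone submodular function and a constant is monotone submodular.

We also use a **product rule**: if $v$ and $w$ are nonnegative, nonincreasing, and supermodular, then so is $vw$. Indeed, the decrease in $vw$ from adding $i\notin S$ is
$$v(S)\,[w(S)-w(S\cup\{i\})]+w(S\cup\{i\})\,[v(S)-v(S\cup\{i\})],$$
and each of the four factors is nonnegative and nonincreasing in $S$.

**Lemma 9.** The function $f_H$ is good, $f_H(H)=1$, and $u/m\le f_H(a)\le1$. If $|a|\le K$, then
$$1-f_H(a)\ge\tfrac14(1-u/m),\qquad f_H(a)\le f_0+u/m.$$

*Proof.* We have $1-f_H(a)=\beta^{|a\setminus H|}\varphi(|a\cap H|)$, where
$$\varphi(j)=\beta^{\min\{j,L\}}\big(1-(j-L)_+/m\big),\qquad0\le j\le K.$$
Since $\varphi(j)-\varphi(j+1)=\beta^{\min\{j,L\}}/m$ and $\varphi(K)=0$, the sequence $\varphi$ is nonnegative, nonincreasing, and convex. The product rule and $f_H(\emptyset)=0$ show that $f_H$ is good. The bounds follow from $\beta^{|a|-u}\le1$ and, for feasible $a$, from $\beta^{|a|-u}\ge\beta^K\ge1/4$. $\blacksquare$

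**Lemma 10.** Let $\Phi=\Phi_{X,Y,H}$.

- (i) $\Phi$ is good in each argument, and $\Phi(s,a)\ge L|s\setminus X|+L|a\setminus Y|$.
- (ii) For every $s$, the action $H$ maximizes $\Phi(s,\cdot)$ over feasible actions.
- (iii) If $|s\cap X|\le L$ and $|a\cap Y|\le L$, then $\Phi(s,a)$ equals
$$\Phi_0(s,a):=L|s|+L|a|+c(1-\beta^{|a|}).$$

*Proof.* Write $x=|s\cap X|$ and $y=|a\cap Y|$. The function $\Psi$ is symmetric, and
$$\Psi(x,y)=\begin{cases}(x-L)(y-L),&x\ge L,\\-(L-x)(y-L)_+,&x\le L.\end{cases}\tag{2}$$
So $\Psi$ is concave in each variable, has slopes at least $-L$, and vanishes on $[0,L]^2$. It also satisfies
$$\Psi(x,y)\le(x-L)_+(y-L)_+.\tag{3}$$
Moreover, $Lx+Ly+\Psi(x,y)=xy+L^2-(L-x)_+(L-y)_+\ge0$. Together with Lemma 9 and $H\subseteq Y$, these facts give (i) and (iii).

For (ii), let $a$ be feasible. If $x\ge L$, every term of $\Phi(s,\cdot)$ is largest at $H$. If $x<L$, then $(y-L)_+\ge u$, and so
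$$\Psi(x,y)-\Psi(x,K)=(L-x)\big(m-(y-L)_+\big)\le L(m-u).$$
This gain is offset by
$$c\big(f_H(H)-f_H(a)\big)\ge LK(1-u/m)\ge L(m-u).\qquad\blacksquare$$

**Proof of Lemma 6.** Both transition rules satisfy (A1). In the decoy instance, Lemma 10 gives (A2) and $g(s)=R(s,E)$, so (A3) holds.

Now consider the commitment instance, with $\Phi=\Phi_{C,C,C}$. For fixed $s$, the function $G(s,\cdot)$ is a convex combination of two good functions. Both are maximized over feasible actions at $C$. Hence $R(s,\cdot)$ is good and $g(s)=R(s,C)$.

It remains to show that $G(\cdot,a)$ is good. Put $x=|s\cap C|\le K$ and $y=|a\cap C|$. By (3) and Lemma 9, $\Psi(x,y)\le mu\le m^2f_C(a)$. So whenever $|s|\le T$,
$$F(a)-\Phi(s,a)=L(T-|s|)+m^2f_C(a)-\Psi(x,y)\ge0.$$
Consequently, for every $s$,
$$F(a)-G(s,a)=(1-|s|/T)_+\,\big(F(a)-\Phi(s,a)\big)_+.\tag{4}$$
Both factors are nonnegative, nonincreasing, and supermodular in $s$. By the product rule, $G(\cdot,a)$ is good. This proves (A2), and (A3) follows from $g=R(\cdot,C)$. $\blacksquare$

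**Lemma 11.** In the decoy instance, every state with $|s|\le K$ satisfies
$$V^*(s)=L|s|+m\big(|s\cap(C\cup D)|-L\big)_++\kappa,\qquad\kappa=\frac{(1+\gamma)LK+cf_0+\gamma m^2}{1-\gamma}.$$

*Proof.* Call the proposed value $W(s)$. States of size at most $K$ are closed under feasible actions, so it suffices to verify the Bellman equation on them. Truncation has no effect there, since $\Phi\le6LK+m^2\le2K^2$.

For feasible $a$, put $x=|s\cap(C\cup D)|$, $y=|a\cap(C\cup E)|$, and $u=(|a\cap E|-L)_+$. Then
$$\Psi(x,y)\le m(x-L)_+,\qquad f_E(a)\le f_0+u/m,\qquad\big(|a\cap(C\cup D)|-L\big)_+\le m-u.$$
The last bound holds because $E$ is disjoint from $C\cup D$ and $u\le m$. Hence, by (1),
$$\begin{aligned}
R(s,a)+\gamma W(a)&\le L|s|+m(x-L)_++(1+\gamma)LK+cf_0+\frac{cu}m+\gamma m(m-u)+\gamma\kappa\\
&=W(s)+u\Big(\frac cm-\gamma m\Big)\le W(s).
\end{aligned}$$
By (2), equality holds for $a=C$ when $x\ge L$, and for $a=D$ when $x\le L$. $\blacksquare$

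**Lemma 12.** In the commitment instance, let $\mathcal K=\{s:|s|\le K,\ |s\cap C|\le L\}$. Every $s\in\mathcal K$ satisfies
$$V^*(s)=R(s,B)+\frac{\gamma}{1-\gamma}R(B,B).$$

*Proof.* The next state is $s'=a\cap(s\cup B)$, so $\mathcal K$ is closed under feasible actions. The proposed value is the value of always pulling $B$. It satisfies the Bellman equation provided that, for all $s\in\mathcal K$ and feasible $a$,
$$R(s,a)+\gamma R(s',B)\le R(s,B)+\gamma R(B,B).\tag{5}$$

For any arm $i$ and any $s\in\mathcal K$, direct calculation gives
$$\begin{aligned}
G(s,\{i\})-G(s,\emptyset)&=L+c/m+\omega(s)m\le6L+K/\sigma\le7\sigma,\\
G(\{i\},B)-G(\emptyset,B)&=L+\frac{L(T-1)+m^2f_0}{T}\le2L+K/\sigma\le3\sigma.
\end{aligned}$$
By submodularity, these quantities bound all marginals of $G(s,\cdot)$ and of $G(\cdot,B)$, respectively. Truncation can only reduce marginals.

Let $k=|B\setminus a|$. Then $|s'\setminus B|\le|a\setminus B|\le k$ and $|s'\cap B|=K-k$. Monotonicity and the marginal bounds give
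$$R(s,a)-R(s,B)\le7\sigma k,\qquad R(s',B)-R(B,B)\le(3\sigma-\mu)k.$$
Since $\gamma\mu=10\sigma$, inequality (5) follows. $\blacksquare$

**Proof of Lemma 7.** Suppose that neither $s$ nor $a$ is revealing. Note that if $a$ is feasible, then $|a\cap Z|\le L$.

*Decoy instance.* Let $R_0=\min\{2K^2,\Phi_0\}$. If $s$ or $a$ has size at least $3K^2$, Lemma 10(i) gives $\Phi\ge3K^2-2K\ge2K^2$, and so $R=R_0=2K^2$. Otherwise Lemma 10(iii) gives $R=R_0$. By Lemma 11, we may take
$$Q_0(s,a)=R_0(s,a)+\gamma(L|a|+\kappa).$$

*Commitment instance.* Define $F_0$ by replacing $f_C(a)$ with $1-\beta^{|a|}$ in $F$. Define $R_0$ by replacing $F$ and $\Phi$ with $F_0$ and $\Phi_0$ in $R$.

If $|a|\ge3K^2$, then $F$, $F_0$, $\Phi$, and $\Phi_0$ are all at least $2K^2$, so $R=R_0$. Otherwise $F(a)=F_0(a)$. In that case, either $|s|\ge3K^2\ge T$ and $\omega(s)=1$, or $\Phi(s,a)=\Phi_0(s,a)$. Again $R=R_0$.

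For feasible $a$, the next state $s'\subseteq a$ lies in $\mathcal K$ and is not revealing. By Lemma 12, we may take
$$Q_0(s,a)=R_0(s,a)+\gamma R_0(s',B)+\frac{\gamma^2}{1-\gamma}R_0(B,B).$$
For rational $\gamma$, all these expressions are rational numbers that can be computed in polynomial time. $\blacksquare$

**Proof of Lemma 8.** (a) For the stated $s$ and $a$, we have $R(s,a)\le\Phi_0(s,a)\le2LK+c=6LK$. Lemma 11 gives
$$V^*(\emptyset)=\kappa\ge\frac{\gamma m^2}{1-\gamma}\ge\frac{0.81\gamma K^2}{1-\gamma}.$$
It also gives $Q^*(\emptyset,a)\le LK+c+\gamma(LK+\kappa)\le6LK+\gamma\kappa$. Finally, $6LK/\kappa\le8L/(\gamma K)$.

(b) Always pulling $C$ earns at least $R(C,C)\ge m^2$ in every round. Thus $V^*([N])\ge m^2/(1-\gamma)$.

By (1), $f_0\le\alpha+O(L/K)$. By (4), $G\le F$. Therefore
$$R([N],a)\le\mu K+LT+LK+c+m^2f_0\le\alpha m^2+O_\gamma(K^{7/4}).$$
For $s\in\mathcal K$ we have $\omega(s)\le1/\sigma$, so
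$$R(s,B)\le\mu K+6LK+F(B)/\sigma=O_\gamma(K^{3/2}).$$
The state reached from $[N]$ by $a$ lies in $\mathcal K$, so Lemma 12 bounds its value by $O_\gamma(K^{3/2})$. Hence $Q^*([N],a)\le\alpha m^2+O_\gamma(K^{7/4})$, which proves the claim. $\blacksquare$

## Appendix C. Proofs of Query Bounds

An algorithm *names* a set when it uses that set as either part of a query or as an action.

**Lemma 13.** Let $N\ge10K^3$, and choose the disjoint sets $C,D,E$ uniformly at random outside $B$. In either construction, start from the state used in Lemma 8. The probability that one of the first $j$ named sets is revealing is at most $j\delta$, where $\delta=(10K^3/N)^{L+1}$.

*Proof.* Fix a set $S$ with $|S|<3K^2$. A union bound over its subsets of size $L+1$ gives
$$\Pr[|S\cap Z|>L]\le(3K^2)^{L+1}\Big(\frac{3K}{N-K}\Big)^{L+1}\le\delta.$$
Fix the algorithm's random bits and run it against $R_0$ and $Q_0$. The transitions do not depend on the hidden sets, so neither do the sets named in this run.

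The initial state is not revealing, and each later state is a subset of the preceding action. By Lemma 7, the real run therefore agrees with this run up to and including the first revealing named set. A union bound over the $j$ sets completes the proof. $\blacksquare$

By symmetry, the optimal value at the initial state is the same for every choice of $(C,D,E)$. A bound on the average performance thus gives the same bound on some fixed instance.

**Proof of Theorem 2.** Take $L=\lfloor K^{1/4}\rfloor$, so that $\delta\le2^{-K^{1/4}}$. If $\rho(\gamma)=\gamma$, use the decoy instance at $s=\emptyset$. Otherwise, use the commitment instance at $s=[N]$.

By Lemma 13, the output is revealing with probability at most $(2\cdot2^{K^{1/4}/2}+1)\delta=o(1)$. A revealing output has $Q^*(s,\hat a)\le V^*(s)$. By Lemma 8, every other output has $Q^*(s,\hat a)\le(\rho(\gamma)+o(1))V^*(s)$. $\blacksquare$

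**Proof of Theorem 3.** Use the decoy instance. By the end of round $t$, the policy has named at most $(2q+1)(t+1)\le3q(t+1)$ sets. If none is revealing, the reward in round $t$ is at most $6LK$. In every case it is at most $2K^2$. Averaging over the hidden sets gives
$$\mathbb E[\mathrm{ALG}]\le\sum_{t\ge0}\gamma^t\big(6LK+6K^2q\delta(t+1)\big)=\frac{6K^2}{1-\gamma}\Big(\frac LK+\frac{q\delta}{1-\gamma}\Big).$$
Divide by $\mathrm{OPT}\ge0.81\gamma K^2/(1-\gamma)$. $\blacksquare$

**Proof of Corollary 4.1.** Theorem 4 with $L=\ell-3\ge\ell/4$ gives the guarantee.

For the converse, take $L=2\ell+1\le3\ell$. If $L>\gamma K/10$, then $\ell/K>\gamma/30$ and the trivial bound of 1 suffices. Otherwise $K\ge10$, so $10K^3/N\le N^{-1/2}$. Then $N^\ell\delta\le1/N\le\ell/K$, and Theorem 3 applies. $\blacksquare$

## Appendix D. Proof of Computational Hardness

We use the following published results.

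- Suppose a randomized polynomial-time algorithm finds, with inverse-polynomial probability, the satisfying assignment of every Boolean formula that has exactly one. Then $\mathrm{NP}=\mathrm{RP}$ [17].
- Over finite fields of characteristic 2, one can deterministically construct an irreducible polynomial of a given degree [18] and find all roots of a nonzero polynomial [19]. Both take time polynomial in the degree and the logarithm of the field size.

**Proof of Theorem 5.** Fix an integer $r>\max\{12,3/\varepsilon\}$. Given a formula $\psi$ in $n$ variables, set
$$K=n^r,\qquad d=2n^2,\qquad L=rdn=2rK^{3/r}.$$
We may assume that $n$ is large, so $L\le\min\{K^{1/4},\gamma K/10\}$.

*Encoding.* Let $\mathbb F$ be a field of characteristic 2 with $3K\le|\mathbb F|<6K$. Fix distinct $\xi_1,\dots,\xi_{3K}\in\mathbb F$ and an irreducible $\chi\in\mathbb F[z]$ of degree $n$. The arms are the $K$ arms of $B$ together with $[3K]\times\mathbb F^r$, so $N$ is polynomial in $n$.

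View an assignment as a polynomial $w\in\mathbb F[z]$ of degree less than $n$ with coefficients in $\{0,1\}$. Let $w_i=w^{d^i}\bmod\chi$, and define
$$Z(w)=\{(j,w_0(\xi_j),\dots,w_{r-1}(\xi_j)):j\in[3K]\}.$$
Split $Z(w)$ into $C,D,E$ according to the three consecutive blocks of $K$ values of $j$.

*Decoding.* Let $S$ be a set of arms with $|S|<3K^2<d^r$. By linear algebra, find a nonzero polynomial $\Lambda$ over $\mathbb F$ in $r$ variables, of degree less than $d$ in each, that vanishes on the last $r$ coordinates of every arm in $S\setminus B$.

Suppose that $|S\cap Z(w)|>L$. The polynomial $\Lambda(w_0(z),\dots,w_{r-1}(z))$ has degree at most $L$ and more than $L$ roots, so it is zero. Reducing modulo $\chi$ shows that $w$ is a root, in the field $\mathbb F[z]/(\chi)$, of
$$\Lambda(U,U^d,\dots,U^{d^{r-1}}).$$
This polynomial in $U$ has degree less than $d^r$. It is nonzero because base-$d$ expansions are unique. We can therefore list its roots and test them against $\psi$ in polynomial time.

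*The circuit.* Suppose that $\psi$ has exactly one satisfying assignment $w$. Consider either instance of Section 5 with hidden sets given by $Z(w)$. On input $(s,a)$, decode each of the two sets that has size less than $3K^2$. If a satisfying assignment is found, compute the hidden sets and evaluate $R(s,a)$ directly. Otherwise neither set is revealing, so output $R_0(s,a)$. By Lemma 7, this procedure computes $R$ exactly. A circuit for it can be built from $\psi$ in polynomial time without knowing $w$.

*Simulation.* Run the assumed algorithm on this circuit, cutting it off at its polynomial time bound. Answer its $Q^*$ queries using $Q_0$, and decode every set of size less than $3K^2$ that it uses in an oracle query or as an action. When $\psi$ is uniquely satisfiable, the simulation is exact until the first revealing set, and that set yields $w$. So the simulation finds $w$ with probability at least $p$, the probability that the real run names a revealing set.

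For (a), choose the instance and state as in Theorem 2. The assumed guarantee and Lemma 8 give
$$\rho(\gamma)+\varepsilon\le\rho(\gamma)+o(1)+p,$$
so $p\ge\varepsilon/2$ for large $n$.

For (b), use the decoy instance from $\emptyset$. Simulate $t_0=O_\gamma(\log K)$ rounds, where $\gamma^{t_0}\le1/K$, and let $p$ refer to these rounds. Then
$$\mathrm{ALG}\le\frac{6LK+2K^2(p+1/K)}{1-\gamma}.$$
The assumed guarantee and Lemma 8(a) imply
$$K^{-1+\varepsilon}\le\frac8\gamma\Big(\frac{L+1}K+p\Big).$$
Since $L=2rK^{3/r}=o(K^\varepsilon)$, we obtain $p\ge1/K$ for large $n$.

In both cases we find the unique satisfying assignment in polynomial time with inverse-polynomial probability. Hence $\mathrm{NP}=\mathrm{RP}$. $\blacksquare$
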